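# ON AUGMENTED LAGRANGIAN METHODS WITH INEXACTLY SATISFIED LOWER-LEVEL CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Augmented Lagrangian method of Andreani, Birgin, Martínez and Schuverdt, the lower-level constraints are satisfied only up to a tolerance $\delta_k$. Feasible limit points are known to be KKT points under CPLD and, more generally, under cone continuity. A strictly weaker condition is given. It is the weakest one that works for all objective functions and all admissible tolerances, safeguarded multipliers and penalty increases. For Lipschitz constraint gradients and a constant-rank lower level, it follows from a uniform quadratic growth property of the infeasibility, and is equivalent to this property if no inequality is active. The ordinary error bound, which suffices when all constraints are penalized, does not suffice here. With Lipschitz constraint gradients and CPLD for the lower level alone, it does suffice if $\delta_k=o(\rho_k^{-2/3})$, where $\rho_k$ is the penalty parameter, and $o$ cannot be replaced by $O$. The constraint systems for which the multipliers are always bounded are also characterized.

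**Key words:** Nonlinear programming, Augmented Lagrangian methods, lower-level constraints, constraint qualifications, error bounds, inexact subproblems.

## 1. Introduction

Consider the problem

$$\text{Minimize } f(x)\ \text{ subject to } x\in\Omega_1\cap\Omega_2, \tag{1.1}$$

and suppose that a good solver is available for minimization over $\Omega_2$. The method of [1] penalizes the *upper-level* constraints, which define $\Omega_1$, and leaves the *lower-level* constraints, which define $\Omega_2$, to that solver. Since $\Omega_2$ is general, lower-level feasibility and complementarity are required only up to a tolerance $\delta_k\to0$.

The main result of [1], its Theorem 4.2, has two parts. A feasible limit point that satisfies the Constant Positive Linear Dependence condition (CPLD) [15] is a KKT point. Under the Mangasarian–Fromovitz condition (MFCQ), the corresponding multipliers are also bounded. Later work has followed two lines.

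- CPLD can be replaced by the cone-continuity property [6], also called AKKT-regularity. As far as we know, this is the best result available for general lower-level constraints with arbitrary tolerances. An analogue for exactly enforced geometric constraints is given in [13].
- When all constraints are penalized, more is known. The multipliers are bounded under quasinormality [2], under relaxed quasinormality [5], and under the local error bound [4]. For Lipschitz gradients, the error bound is the weakest condition with this property [4]. Lipschitz composite objectives are treated in [14], and the weakest condition for KKT limit points is described in [3].

The results of the second line do not carry over to the method of [1]. An error $\delta_k$ at the lower level may produce an upper-level violation of the same size, which is then multiplied by the penalty parameter $\rho_k$. Example 2 below has a non-KKT limit although the error bound holds. We determine what can be guaranteed in the presence of such errors.

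1. With $C^1$ data and arbitrary tolerances, CPLD can be replaced by *split cone continuity*. This condition is strictly weaker than cone continuity, and no weaker condition works for all admissible choices in the algorithm (Theorem 4.1).
2. Suppose that the constraint gradients are Lipschitz and the lower level satisfies the constant rank condition. Then it is enough that the upper-level infeasibility grow quadratically away from its minimizers, uniformly over shifts of the lower-level set. These minimizers may be infeasible, and the multipliers may be unbounded. If no inequality is active, this growth is also necessary (Theorem 4.2).
3. Suppose that the constraint gradients are $\alpha$-Hölder and the lower level alone satisfies CPLD. Then the ordinary error bound is enough if $\rho_k^{1+\alpha}\delta_k^{1+2\alpha}\to0$ (Theorem 4.3). This threshold is sharp for every $\alpha\in(0,1]$.
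4. With $C^1$ data, the multipliers are bounded for all objectives and all admissible choices exactly when the error bound is stable under shifts of the lower-level constraints (Theorem 5.1). This is strictly weaker than MFCQ.

Items 1 and 4 contain the two parts of Theorem 4.2 of [1]. Their proofs are short and extend ideas of [3] and [4] to two levels. The main work is in items 2 and 3.

Sections 2 and 3 describe the method. Global convergence is studied in Section 4 and boundedness of the multipliers in Section 5. Section 6 contains examples and Section 7 final remarks.

**Notation.** The norm $\|\cdot\|$ is Euclidean. The columns of $\nabla F(x)$ are the gradients of the components of $F$. The closed ball of radius $r$ around $x_*$ is $B_r$. The letter $C$ denotes positive constants, independent of $k$, that may change from line to line.

## 2. Overview of the method

Let $\Omega_j=\{x\in\mathbb R^n\mid h_j(x)=0,\ g_j(x)\le0\}$ for $j=1,2$, and $\Omega=\Omega_1\cap\Omega_2$. All functions are continuously differentiable. We write

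$$c=(h_1,g_1),\qquad d=(h_2,g_2).$$

Let $\Lambda_1$ and $\Lambda_2$ be the multiplier cones of the two levels, whose equality components are free and whose inequality components are nonnegative. The projection onto either cone is denoted by $\Pi$. Define

$$\pi(x)=\Pi c(x),\qquad \varphi(x)=\tfrac12\|\pi(x)\|^2,\qquad L(x,y,\rho)=f(x)+\frac1{2\rho}\|\Pi(y+\rho c(x))\|^2 .$$

Thus $\varphi$ is the upper-level infeasibility, $\nabla\varphi=\nabla c\,\pi$, and $L$ is the Augmented Lagrangian of [1]. Each outer iteration approximately minimizes $L$ over $\Omega_2$ and then updates $y$ and $\rho$.

Let $x_*\in\Omega$. We will repeatedly use the estimate

$$\big|\langle y,c(z)-c(x)\rangle+\langle w,d(z)-d(x)\rangle-\langle\nabla c(x)y+\nabla d(x)w,\,z-x\rangle\big|\le\omega\,(\|y\|+\|w\|)\,\|z-x\|. \tag{2.1}$$

Here $\omega\to0$ as $x,z\to x_*$. If the constraint gradients are $\alpha$-Hölder near $x_*$, then $\omega\le C\|z-x\|^\alpha$.

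## 3. Description of the Augmented Lagrangian algorithm

**Algorithm 3.1.** Let $x_0\in\mathbb R^n$, $\tau\in[0,1)$, $\gamma>1$ and $\rho_1>0$. Let $\mathcal B\subset\Lambda_1$ be a compact box and $\bar y_1\in\mathcal B$. Let $\varepsilon_k,\delta_k\ge0$ tend to zero.

**Step 1.** *Initialization.* Set $k=1$ and $V_0=\|\pi(x_0)\|_\infty$.

**Step 2.** *Subproblem.* Find $x_k\in\mathbb R^n$ and $w_k\in\Lambda_2$ such that

$$\|\nabla_xL(x_k,\bar y_k,\rho_k)+\nabla d(x_k)w_k\|\le\varepsilon_k, \tag{3.1}$$

$$\|\Pi d(x_k)\|_\infty\le\delta_k,\qquad d_i(x_k)<-\delta_k\ \Rightarrow\ [w_k]_i=0. \tag{3.2}$$

**Step 3.** *Multipliers.* Set $y_{k+1}=\Pi(\bar y_k+\rho_kc(x_k))$ and $V_k=\|y_{k+1}-\bar y_k\|_\infty/\rho_k$. Choose $\bar y_{k+1}\in\mathcal B$.

**Step 4.** *Penalty parameter.* If $V_k\le\tau V_{k-1}$, choose $\rho_{k+1}\ge\rho_k$. Otherwise, choose $\rho_{k+1}\ge\gamma\rho_k$. Increase $k$ and return to Step 2.

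A *run* is an infinite sequence generated by this algorithm for some admissible parameters and choices. The method of [1] takes equality in Step 4, and larger increases are a common variant (see [8]). By the *standard choices* we mean equality in Step 4 and projection of $y_{k+1}$ onto $\mathcal B$ in Step 3. Our sufficiency results hold for all runs. The general necessity results use $\bar y_k=0$ and the freedom in Step 4. The counterexamples of Section 6 use the standard choices.

Fix $x_*\in\Omega$, and suppose that $\lim_{k\in K}x_k=x_*$ for a run. As in [1], the inequalities that are inactive at $x_*$ have zero multipliers for large $k\in K$. At the lower level this follows from (3.2). At the upper level it is clear if $\rho_k\to\infty$. If $\{\rho_k\}$ is bounded, then $V_k\to0$. For an inactive index $i$, the quantity

$$[y_{k+1}-\bar y_k]_i/\rho_k=\max\{c_i(x_k),-[\bar y_k]_i/\rho_k\}$$

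then tends to zero, so it eventually equals its second argument. This gives $[y_{k+1}]_i=0$.

*From now on the inactive inequalities are deleted*, so that $c(x_*)=0$ and $d(x_*)=0$. Define

$$N=\{\nabla c(x_*)y+\nabla d(x_*)w\mid y\in\Lambda_1,\ w\in\Lambda_2\}.$$

This is a closed convex cone, and its polar $T$ is the linearized cone. The point $x_*$ is a KKT point exactly when $-\nabla f(x_*)\in N$.

The first two lemmas reduce the study of runs to that of the vectors $t\nabla\varphi(x)+\nabla d(x)w$.

**Lemma 3.1.** *Let $\lim_{k\in K}x_k=x_*$ for a run, and define*

$$\xi_k=\rho_k\nabla\varphi(x_k)+\nabla d(x_k)w_k .$$

*Then $\{\xi_k\}_{k\in K}$ and $\{y_{k+1}-\rho_k\pi(x_k)\}_{k\in K}$ are bounded. If $\{\xi_k\}_{k\in K}$ has a limit point in $N$, then $x_*$ is a KKT point.*

*Proof.* Put $b_k=y_{k+1}-\rho_k\pi(x_k)=\Pi(\bar y_k+\rho_kc(x_k))-\Pi(\rho_kc(x_k))$. The map $\Pi$ is nonexpansive and componentwise nondecreasing. Hence $\|b_k\|\le\|\bar y_k\|$ and $b_k\in\Lambda_1$. Condition (3.1) reads

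$$\|\nabla f(x_k)+\nabla c(x_k)b_k+\xi_k\|\le\varepsilon_k,$$

so $\{\xi_k\}_{k\in K}$ is bounded. If $\xi\in N$ is one of its limit points, then $-\nabla f(x_*)=\xi+\nabla c(x_*)b\in N$ for some $b\in\Lambda_1$. □

**Lemma 3.2.** *Suppose that*

$$x_k\to x_*,\qquad t_k\ge0,\qquad w_k\in\Lambda_2,\qquad t_k\nabla\varphi(x_k)+\nabla d(x_k)w_k\to\xi. \tag{3.3}$$

*Then a subsequence of $\{(x_k,w_k)\}$ is a run for $f(x)=-\langle\xi,x\rangle$ with $\bar y_k=0$. If $\{t_k\}$ is unbounded, one can take $\rho_k=t_k$.*

*Proof.* If $\{t_k\}$ is unbounded, pass to a subsequence with $t_{k+1}\ge\gamma t_k>0$ and set $\rho_k=t_k$. Otherwise $\nabla d(x_k)w_k\to\xi$, because $\nabla\varphi(x_k)\to0$. In that case, pass to a subsequence with $\gamma^k\nabla\varphi(x_k)\to0$ and set $\rho_k=\gamma^k$.

In both cases Step 4 is respected and the left-hand side of (3.1) tends to zero. Condition (3.2) holds with $\delta_k=\|d(x_k)\|_\infty$. The deleted constraints receive zero multipliers. □

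The lower level satisfies CPLD at $x_*$ if, whenever $\nabla d(x_*)w=0$ with $0\ne w\in\Lambda_2$, the gradients $\nabla d_i$ with $w_i\ne0$ are linearly dependent throughout a neighborhood of $x_*$. It satisfies the constant rank condition (CRCQ) [12] if every subfamily of $\{\nabla d_i\}$ has constant rank near $x_*$. CRCQ implies CPLD. It holds for linear constraints and for constraints with linearly independent gradients.

The next lemma is a uniform version of an argument in [1].

**Lemma 3.3.** *Let the lower level satisfy CPLD at $x_*$. There is $C$ such that, for all $x$ near $x_*$ and all $w\in\Lambda_2$, some $\tilde w\in\Lambda_2$ satisfies*

$$\operatorname{supp}\tilde w\subset\operatorname{supp}w,\qquad\nabla d(x)\tilde w=\nabla d(x)w,\qquad\|\tilde w\|\le C\|\nabla d(x)w\|.$$

*Proof.* Carathéodory's theorem gives $\tilde w\in\Lambda_2$ with the first two properties and with linearly independent gradients on its support. Suppose that the bound fails along a sequence $x_k\to x_*$. We may assume that the support $I$ of $\tilde w_k$ is fixed. A limit of $\tilde w_k/\|\tilde w_k\|$ is a nonzero $w\in\Lambda_2$, supported in $I$, with $\nabla d(x_*)w=0$. By CPLD, the gradients indexed by $I$ are linearly dependent at $x_k$ for large $k$. This is a contradiction. □

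## 4. Global convergence

### 4.1. The weakest condition for arbitrary tolerances

We say that *split cone continuity* (SCC) holds at $x_*$ if (3.3) implies $\xi\in N$.

Cone continuity [6] requires the same conclusion for all limits of $\nabla c(x_k)y_k+\nabla d(x_k)w_k$ with $y_k\in\Lambda_1$. SCC considers only the vectors $y_k=t_k\pi(x_k)$. Since CPLD implies cone continuity [6], we have

$$\text{CPLD}\ \Rightarrow\ \text{cone continuity}\ \Rightarrow\ \text{SCC}.$$

Example 1 shows that the second implication is strict.

**Theorem 4.1.** *Let $x_*\in\Omega$. The following statements are equivalent.*

(i) *SCC holds at $x_*$.*

(ii) *For every $C^1$ objective function and every run that has $x_*$ as a limit point, $x_*$ is a KKT point.*

*Proof.* Under (i), every limit point of the bounded sequence $\{\xi_k\}_{k\in K}$ of Lemma 3.1 belongs to $N$. This gives (ii).

If (i) fails, then (3.3) holds for some $\xi\notin N$. Lemma 3.2 gives a run that converges to $x_*$ and for which $-\nabla f(x_*)=\xi\notin N$. □

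SCC is stated in terms of sequences. The rest of this section deals with conditions that involve only distances and constraint values.

### 4.2. Uniform growth of the infeasibility

Without a rate for $\delta_k$, an iterate $x$ may behave like a solution of a subproblem over the shifted set

$$S(x)=\{z\mid h_2(z)=h_2(x),\ g_2(z)\le g_2(x)\}.$$

This set need not meet $\Omega_1$. Given $r>0$, let $m(x)$ and $M(x)$ be the minimum value and the set of minimizers of $\varphi$ on $S(x)\cap B_r$.

We say that *uniform growth* (UG) holds at $x_*$ if there are $\kappa>0$ and $r>r'>0$ such that

$$\varphi(z)\ge m(x)+\kappa^{-1}\operatorname{dist}(z,M(x))^2\qquad\text{for all }x\in B_{r'},\ z\in S(x)\cap B_{r'}. \tag{4.1}$$

If there are no lower-level constraints, then $m(x)=0$ and UG is the ordinary error bound.

**Theorem 4.2.** *Let $x_*\in\Omega$. Assume that $\nabla c$ and $\nabla d$ are Lipschitz near $x_*$ and that the lower level satisfies CRCQ at $x_*$.*

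(a) *UG implies SCC. Thus, under UG, $x_*$ is a KKT point whenever it is a limit point of a run, whatever the tolerances.*

(b) *If no inequality is active at $x_*$, then SCC implies UG.*

*Proof of (a).* Fix $e\in T$. Since $N$ is the polar of $T$, it suffices to prove that $\langle\xi,e\rangle\le0$ whenever (3.3) holds.

Call a constraint of either level *decreasing* if its directional derivative at $x_*$ along $e$ is negative. Otherwise this derivative is zero, and we call the constraint *neutral*. All equality constraints are neutral.

Let $X(z)$ be the projection of $e$ onto the orthogonal complement of the gradients, at $z$, of the neutral lower-level constraints. By CRCQ, $X$ is Lipschitz near $x_*$, and $X(x_*)=e$. Near $x_*$, the derivatives along $X$ of the decreasing constraints are negative. Define

$$G(z)=\sum_{c_i\text{ neutral}}\pi_i(z)\,\langle\nabla c_i(z),X(z)\rangle .$$

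For $z$ near $x_*$, $t\ge0$ and $w\in\Lambda_2$, we then have

$$\langle t\nabla\varphi(z)+\nabla d(z)w,\,X(z)\rangle\le t\,G(z). \tag{4.2}$$

Both factors in each term of $G$ are Lipschitz and vanish at $x_*$. Therefore the Lipschitz constant of $G$ on $B_s$ tends to zero with $s$.

*Claim. If $x_k\to x_*$, $\hat x_k\in M(x_k)$ and $\hat x_k\to x_*$, then $G(\hat x_k)\le0$ for large $k$.*

Suppose that $\theta=G(\hat x_k)>0$ along a subsequence, and drop the index $k$. Note that $\theta\to0$. Put $q=\pi(\hat x)$.

The point $\hat x$ is a local minimizer of $\varphi$ on $S(x)$. The constraints of $S(x)$ satisfy CRCQ at $\hat x$, since a shift does not change the gradients. Hence the KKT conditions hold at $\hat x$ [12]. By Lemma 3.3, there is $\hat w\in\Lambda_2$ with

$$\nabla c(\hat x)q+\nabla d(\hat x)\hat w=0,\qquad \hat w_i\,(d_i(\hat x)-d_i(x))=0\ \ \forall i,\qquad\|\hat w\|\le C\|q\|\to0. \tag{4.3}$$

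Take the inner product of the first equation with $X(\hat x)$. The neutral constraints contribute $\theta$, and the decreasing ones must cancel this amount. Consequently,

$$\text{some decreasing constraint has a coefficient }q_i\text{ or }\hat w_i\text{ that is at least }\theta/C. \tag{4.4}$$

Let $H$ be a large constant, to be fixed below, and put $t=H\theta$. Let $z(\cdot)$ solve $z'=X(z)$ with $z(0)=\hat x$. Along this curve the neutral lower-level constraints are constant and the other lower-level constraints decrease. So $z(t)\in S(x)$. Moreover, $z(t)=\hat x+te+o(t)$. By (4.2) and the Lipschitz property of $G$,

$$\varphi(z(t))-m(x)\le\int_0^tG(z(s))\,ds\le t\theta+o(t^2)=t^2/H+o(t^2).$$

By (4.1), there is $\tilde z\in M(x)$ with

$$\|\tilde z-\hat x-te\|\le t\sqrt{\kappa/H}+o(t).$$

Fix $H$ large enough. Then there is a constant $\vartheta>0$ such that, for large $k$, every decreasing constraint is smaller at $\tilde z$ than at $\hat x$ by at least $\vartheta t$. Also, $\|\tilde z-\hat x\|\le Ct$.

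Now put

$$E_i=\tfrac12\pi_i(\tilde z)^2-\tfrac12q_i^2-q_i\,(c_i(\tilde z)-c_i(\hat x)).$$

By convexity, $E_i\ge0$. Both $\tilde z$ and $\hat x$ are minimizers, so (2.1) and (4.3) give

$$0=\varphi(\tilde z)-\varphi(\hat x)\ \ge\ \sum_iE_i+\sum_i\hat w_i\,(d_i(\hat x)-d_i(\tilde z))-o(t^2). \tag{4.5}$$

Each term of the second sum is nonnegative, by (4.3) and $\tilde z\in S(x)$.

If the coefficient in (4.4) is $\hat w_i$, its term in (4.5) is at least $\vartheta t^2/(CH)$. If it is $q_i$, then $q_i=c_i(\hat x)>0$. Put $s=c_i(\hat x)-c_i(\tilde z)\ge\vartheta t$. Then

$$E_i=\tfrac12\max\{q_i-s,0\}^2-\tfrac12q_i^2+q_is\ \ge\ \tfrac12\,s\min\{s,q_i\}.$$

In both cases one of the terms of (4.5) is at least a fixed positive multiple of $t^2$. This contradiction proves the claim.

Finally, let (3.3) hold, and write $\xi_k=t_k\nabla\varphi(x_k)+\nabla d(x_k)w_k$. By Lemma 3.3, we may assume that $\|w_k\|\le C(1+t_k\|\pi(x_k)\|)$. Let $\hat x_k$ be a point of $M(x_k)$ closest to $x_k$, and put $D_k=\|x_k-\hat x_k\|$. By (4.1), $D_k^2\le\kappa\varphi(x_k)\to0$.

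We use, in this order, (4.1), the convexity of $\frac12\|\Pi\,\cdot\|^2$, the inclusion $\hat x_k\in S(x_k)$, and (2.1):

$$\begin{aligned}
t_kD_k^2/\kappa&\le t_k\big(\varphi(x_k)-\varphi(\hat x_k)\big)\\
&\le t_k\langle\pi(x_k),c(x_k)-c(\hat x_k)\rangle+\langle w_k,d(x_k)-d(\hat x_k)\rangle\\
&\le\|\xi_k\|D_k+C\,(1+t_k\|\pi(x_k)\|)\,D_k^2 .
\end{aligned}$$

Since $\pi(x_k)\to0$, the sequence $\{t_kD_k\}$ is bounded. By (4.2), the Lipschitz property of $G$ and the claim,

$$\langle\xi_k,X(x_k)\rangle\le t_kG(\hat x_k)+o(1)\,t_kD_k\le o(1).$$

Therefore $\langle\xi,e\rangle\le0$.

*Proof of (b).* We use a Lyapunov–Schmidt reduction. Here $N$ is a subspace and $T=N^\perp$. Choose three groups of functions:

- components $p$ of $d$ whose gradients at $x_*$ form a basis of the range of $\nabla d(x_*)$;
- components $a$ of $c$ whose gradients complete this basis to a basis of $N$;
- $b_j(z)=\langle e_j,z-x_*\rangle$, where $\{e_j\}$ is an orthonormal basis of $T$.

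Then $(p,a,b)$ is a local coordinate system. The coordinate map and its inverse have Lipschitz derivatives. By CRCQ, $d$ depends only on $p$ on a small coordinate box. Within this box, $S(x)$ is the set $p=p(x)$.

The coordinates $a$ are components of $c$, and $c$ is small near $x_*$. Expanding the square in $\varphi$, we obtain, on a small box,

$$\varphi(p,a',b)\ge\varphi(p,a,b)+\langle\nabla_a\varphi(p,a,b),a'-a\rangle+\tfrac14\|a'-a\|^2. \tag{4.6}$$

So $\varphi(p,\cdot,b)$ has a unique minimizer $a(p,b)$ on a fixed small ball. Since $\frac12\|a(p,b)\|^2\le\varphi(p,0,b)$, this minimizer tends to zero with $(p,b)$, and it is interior for small $(p,b)$. By Danskin's theorem, the minimum value $\psi(p,b)$ is differentiable in $b$, with $\nabla_b\psi=\nabla_b\varphi(p,a(p,b),b)$.

At the point $z$ with coordinates $(p,a(p,b),b)$, the chain rule gives

$$\nabla\varphi(z)-\nabla p(z)\,\nabla_p\varphi=\sum_j\frac{\partial\psi}{\partial b_j}\,e_j\in T.$$

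Suppose that $\nabla_b\psi\ne0$ at points $(p,b)$ arbitrarily close to zero. Normalizing these vectors and passing to a subsequence, we obtain (3.3) with a unit vector $\xi\in N^\perp$. This contradicts SCC.

Hence $\psi$ depends only on $p$ near zero, and (4.6) gives

$$\varphi(p,a,b)\ge\psi(p)+\tfrac14\|a-a(p,b)\|^2 .$$

Choose $r$ so that this inequality holds on $B_r$. Choose $r'$ so that $(p,a(p,b),b)$ represents a point of $B_r$ whenever $(p,a,b)$ represents a point $z\in B_{r'}$. If $z\in S(x)$, that point belongs to $M(x)$, and $m(x)=\psi(p)$. Its distance from $z$ is at most $C\|a-a(p,b)\|$. This proves (4.1). □

In particular, consider equality constraints with Lipschitz gradients and no lower level. The error bound is then necessary for the KKT conclusion of Theorem 4.1(ii), and not only for the boundedness of the multipliers as in [4].

### 4.3. The ordinary error bound

The *error bound* holds at $x_*$ if, for some $\kappa>0$,

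$$\operatorname{dist}(z,\Omega)\le\kappa\,(\|\Pi c(z)\|+\|\Pi d(z)\|)\qquad\text{for all }z\text{ near }x_*. \tag{4.7}$$

It says nothing about shifted constraints, so it can be useful only if $\delta_k$ is small enough.

We need a standard consequence of (4.7). Let $z$ be near $x_*$ and locally minimize a $C^1$ function $F$ on $\Omega$. Then

$$-\nabla F(z)=\nabla c(z)y+\nabla d(z)w,\quad y\in\Lambda_1,\ w\in\Lambda_2,\quad\|y\|,\|w\|\le\kappa(\|\nabla F(z)\|+1). \tag{4.8}$$

Indeed, $F$ is Lipschitz near $z$ with constant $\ell=\|\nabla F(z)\|+1$. By exact penalization [10, Proposition 2.4.3], $z$ is an unconstrained local minimizer of $F+\ell\kappa(\|\Pi c\|+\|\Pi d\|)$. The subgradients of $\|\Pi\,\cdot\|$ belong to the multiplier cone and have norm at most one, which gives (4.8).

**Theorem 4.3.** *Let $\lim_{k\in K}x_k=x_*\in\Omega$ for a run. Assume that (4.7) holds and that the lower level alone satisfies CPLD at $x_*$. Then*

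$$\|y_{k+1}\|\le C(1+\rho_k\delta_k)\qquad\text{for all }k\in K. \tag{4.9}$$

*Moreover, $x_*$ is a KKT point in each of the following cases, where limits are taken over $K$ and $\alpha\in(0,1]$.*

(a) *The sequence $\{\rho_k\delta_k\}_{k\in K}$ is bounded.*

(b) *The constraint gradients are $\alpha$-Hölder near $x_*$, and $\rho_k^{1+\alpha}\delta_k^{1+2\alpha}\to0$.*

(c) *The constraint gradients are $\alpha$-Hölder near $x_*$, no inequality is active at $x_*$, and $\rho_k\delta_k^{1+\alpha}\to0$.*

*Proof.* Let $k\in K$ be large, and drop the index. Let $\xi$ be the bounded vector of Lemma 3.1, and put $\pi=\pi(x)$ and $Y=1+\rho\|\pi\|$. By Lemma 3.3, we can modify $w$, without changing $\xi$ or enlarging its support, so that $\|w\|\le CY$. Then (3.2) gives

$$\langle w,d(x)\rangle\ge-CY\delta .$$

Also $\langle\pi,c(x)\rangle=\|\pi\|^2$, while $\langle\pi,c(z)\rangle\le0$ and $\langle w,d(z)\rangle\le0$ for $z\in\Omega$. By (2.1),

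$$\rho\|\pi\|^2+\langle\xi,z-x\rangle\le CY\delta+CY\omega\|z-x\|\qquad\text{for all }z\in\Omega\text{ near }x_*. \tag{4.10}$$

Let $\hat x$ be a point of $\Omega$ closest to $x$. By (4.7), $D=\|x-\hat x\|\le C(\|\pi\|+\delta)$. Put $z=\hat x$ in (4.10) and multiply by $\rho$. With $v=\rho\|\pi\|$, we obtain

$$v^2\le Cv+CY\rho\delta+o(1)\,Yv .$$

If $v\ge1$, then $Y\le2v$, and it follows that $v\le C(1+\rho\delta)$. Thus, in all cases,

$$Y\le C(1+\rho\delta). \tag{4.11}$$

Together with Lemma 3.1, this proves (4.9).

Suppose that $\rho\delta$ is bounded along a subsequence. Then $\rho\pi$ and $w$ are bounded along it, and $\xi$ has a limit point in $N$. By Lemma 3.1, $x_*$ is a KKT point. This proves (a).

In (b) and (c) we may therefore assume that $\rho\delta\to\infty$. By (4.11),

$$Y\le C\rho\delta,\qquad D\le C\delta .$$

*Case (b).* We use a variational argument in the spirit of Brøndsted and Rockafellar [9]. For fixed $r>0$ and $C_0>0$, inequality (4.10) gives

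$$\langle\xi,z-x\rangle\le C_0Y\delta+C_0Y\|z-x\|^{1+\alpha}\qquad\text{for all }z\in\Omega\cap B_r .$$

Let $\tilde z$ minimize the $C^1$ function

$$F(z)=-\langle\xi,z-x\rangle+2C_0Y\|z-x\|^{1+\alpha}$$

on $\Omega\cap B_r$. Since $F(\hat x)\le CY\delta$, we have

$$C_0Y\|\tilde z-x\|^{1+\alpha}\le F(\tilde z)+C_0Y\delta\le CY\delta .$$

Hence $\|\tilde z-x\|\le C\delta^{1/(1+\alpha)}$. So $\tilde z\to x_*$, and $\tilde z$ is a local minimizer of $F$ on $\Omega$. Furthermore,

$$\|\nabla F(\tilde z)+\xi\|\le CY\delta^{\alpha/(1+\alpha)}\le C\big(\rho^{1+\alpha}\delta^{1+2\alpha}\big)^{1/(1+\alpha)}\to0 .$$

By (4.8), $\xi+o(1)$ is a combination of the constraint gradients at $\tilde z$ with bounded multipliers in $\Lambda_1\times\Lambda_2$. The limit points of $\xi$ therefore belong to $N$, and Lemma 3.1 applies.

*Case (c).* The function $F(z)=-\langle\rho\pi,c(z)\rangle-\langle w,d(z)\rangle$ vanishes on $\Omega$. So $\hat x$ minimizes it on $\Omega$. Moreover,

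$$\|\nabla F(\hat x)+\xi\|\le CYD^\alpha\le C\rho\delta^{1+\alpha}\to0 .$$

We conclude by (4.8), as in case (b). □

For Lipschitz gradients, the conditions in (b) and (c) are $\delta_k=o(\rho_k^{-2/3})$ and $\delta_k=o(\rho_k^{-1/2})$. Both allow unbounded multipliers.

**Remark.** In [1, Theorem 5.5], boundedness of the penalty parameters is proved with tolerances such that $\delta_k\le\eta_kV_k$ and $\eta_k\to0$. Such tolerances fall under case (a). Indeed, $\rho_k\delta_k\le\eta_k(\|y_{k+1}\|+C)$, so (4.9) shows that $y_{k+1}$ and $\rho_k\delta_k$ are bounded on $K$.

## 5. Boundedness of the multipliers

For a shift $p$ of the lower-level constraints, let $\Omega(p)=\{z\in\Omega_1\mid\Pi(d(z)-p)=0\}$. We say that the error bound is *stable* at $x_*$ if, for some $\kappa>0$,

$$\operatorname{dist}(x,\Omega(p))\le\kappa\,(\|\pi(x)\|+\|\Pi(d(x)-p)\|)\quad\text{for all }x\text{ near }x_*\text{ and all small }p. \tag{5.1}$$

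This is Robinson stability [11] with respect to shifts of the lower level only.

**Theorem 5.1.** *Let $x_*\in\Omega$. The following statements are equivalent.*

(i) *The error bound is stable at $x_*$.*

(ii) *There is $\kappa'>0$ such that, for all $x$ near $x_*$ and all $w\in\Lambda_2$,*

$$\|\pi(x)\|+\|w\|\le\kappa'\,\|\nabla\varphi(x)+\nabla d(x)w\|.$$

(iii) *For every $C^1$ objective function and every run with $\lim_{k\in K}x_k=x_*$, the sequence $\{(y_{k+1},w_k)\}_{k\in K}$ is bounded.*

*These statements imply SCC.*

*Proof.* (i) ⇒ (ii). Let $s=\|\pi(x)\|$ if this number is positive. Otherwise let $s>0$ be small. Put $p=d(x)-sw/\|w\|$, or $p=d(x)$ if $w=0$. By (5.1), there is $\hat x\in\Omega(p)$ with $\|x-\hat x\|\le2\kappa s$.

With $Z=\|\pi(x)\|+\|w\|$, the inclusion $\hat x\in\Omega(p)$ and (2.1) give

$$\begin{aligned}
sZ&\le\langle\pi(x),c(x)-c(\hat x)\rangle+\langle w,d(x)-d(\hat x)\rangle\\
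&\le2\kappa s\,\big(\|\nabla\varphi(x)+\nabla d(x)w\|+\omega Z\big).
\end{aligned}$$

For $x$ near $x_*$ we have $\omega\le1/(4\kappa)$. So (ii) holds with $\kappa'=4\kappa$.

(ii) ⇒ (i). Let (ii) hold on $B_r$, and put $R(z)=\|(\pi(z),\Pi(d(z)-p))\|$. By (ii) with $w=\Pi(d(z)-p)$, we have $\|\nabla R(z)\|\ge1/\kappa'$ at every $z\in B_r$ with $R(z)>0$.

Let $z$ minimize $R(\cdot)+\|\cdot-x\|/(2\kappa')$ on $B_r$. Then $\|z-x\|\le2\kappa'R(x)$, so $z$ is interior if $x$ is near $x_*$ and $p$ is small. If $R(z)>0$, optimality would give $\|\nabla R(z)\|\le1/(2\kappa')$, which is impossible. Hence $z\in\Omega(p)$, and (5.1) follows.

(ii) ⇒ (iii). Apply (ii) with $w=w_k/\rho_k$. This gives $\rho_k\|\pi(x_k)\|+\|w_k\|\le\kappa'\|\xi_k\|$, and Lemma 3.1 yields (iii).

(iii) ⇒ (ii). If (ii) fails, there are $x_k\to x_*$ and $w_k'\in\Lambda_2$ such that

$$\|\nabla\varphi(x_k)+\nabla d(x_k)w_k'\|<Z_k/k^2,\qquad Z_k=\|\pi(x_k)\|+\|w_k'\|.$$

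Put $t_k=k/Z_k$ and $w_k=t_kw_k'$. Then (3.3) holds with $\xi=0$, and $t_k\|\pi(x_k)\|+\|w_k\|\to\infty$. Consider the run given by Lemma 3.2. If $\{t_k\}$ is unbounded, then $y_{k+1}=t_k\pi(x_k)$, so $(y_{k+1},w_k)$ is unbounded. Otherwise $\|w_k\|\to\infty$. In both cases (iii) fails.

Finally, (iii) allows us to take limits in (3.1) and obtain the KKT conditions. By Theorem 4.1, SCC holds. □

Under MFCQ, $\|y\|+\|w\|\le C\|\nabla c(x)y+\nabla d(x)w\|$ for $x$ near $x_*$ and all $(y,w)\in\Lambda_1\times\Lambda_2$, so (ii) holds. If there is no upper level, (ii) is MFCQ. If there is no lower level, (i) is the error bound of [4]. Theorem 5.1 covers every division of the constraints between these extremes.

## 6. Testing the theory

In all the examples $x_*=0$, and $x^1,x^2,x^3$ denote the coordinates of $x$.

**Example 1:** *Uniform growth without cone continuity.* Let

$$h_1(x)=(x^2,\ x^2x^3,\ x^1\cos x^3,\ x^1\sin x^3),\qquad h_2(x)=x^1 .$$

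Then $2\varphi=(x^1)^2+(x^2)^2(1+(x^3)^2)$, and each $S(x)$ is a plane on which $x^1$ is constant. So UG holds, and Theorem 4.2 applies for all tolerances.

Here $N=\mathbb R^2\times\{0\}$. At the point $(0,t,t)$,

$$t^{-1}\nabla[h_1]_2-\nabla[h_1]_1=(0,0,1)\notin N .$$

Thus cone continuity fails, and so does CPLD. The products of these multipliers and the constraint values tend to zero with $t$, so the weaker CAKKT-regularity condition [7] also fails.

The error bound is not stable, since $\Omega(p)=\emptyset$ for $p\ne0$. If the last two components of $h_1$ are removed, it becomes stable, while MFCQ and CPLD still fail.

**Example 2:** *The threshold in Theorem 4.3(b) is sharp.* Fix $\alpha\in(0,1]$ and $\vartheta>0$, and put $\beta=(1+\alpha)/(1+2\alpha)$. Let

$$f(x)=(1+\alpha)(\vartheta/2)^{1/\beta}\,x^2,\qquad g_1(x)=x^1,\qquad g_2(x)=-x^1-|x^2|^{1+\alpha}.$$

The error bound holds, because feasibility can be restored by changing $x^1$ by the amount of the violation. The lower-level gradient never vanishes. Since $N=\mathbb R\times\{0\}$, the origin is not a KKT point.

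Take $\mathcal B=[0,\bar\mu]$, $\bar y_1=\bar\mu$, $\varepsilon_k=0$ and $\delta_k=\vartheta\rho_k^{-\beta}$. Take $\rho_1$ so large that $\rho_1\delta_1>2\bar\mu$. Define

$$x_k=\Big(\frac{\delta_k}2-\frac{\bar\mu}{\rho_k},\ \Big(\frac{\delta_k}2\Big)^{1/(1+\alpha)}\Big),\qquad w_k=\frac{\rho_k\delta_k}2 .$$

Then $y_{k+1}=w_k>\bar\mu$, so the standard update keeps $\bar y_k=\bar\mu$. Since

$$w_k(\delta_k/2)^{\alpha/(1+\alpha)}=\rho_k(\delta_k/2)^{1/\beta}=(\vartheta/2)^{1/\beta},$$

condition (3.1) holds exactly. Condition (3.2) holds because $-\delta_k\le g_2(x_k)<0$.

The number $V_k=g_1(x_k)$ is positive and depends only on $\rho_k$. So the test in Step 4 cannot succeed twice in a row, and $\rho_k\to\infty$. Therefore $x_k\to0$, while $\rho_k^{1+\alpha}\delta_k^{1+2\alpha}$ equals the arbitrarily small constant $\vartheta^{1+2\alpha}$. For $\alpha=1$ the data are quadratic.

**Example 3:** *The threshold in Theorem 4.3(c) is sharp for $\alpha=1$.* Let

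$$f(x)=-\vartheta^2x^2,\qquad h_1(x)=x^1(1+x^2),\qquad h_2(x)=x^1 .$$

The error bound holds, and the origin is not a KKT point. Take $\delta_k=\vartheta\rho_k^{-1/2}$, $x_k=(\delta_k,0)$ and $w_k=-y_{k+1}$. The residual in (3.1) is $|\bar y_k|\delta_k$, and $V_k=\delta_k$. As in Example 2, $\rho_k\to\infty$. So this is a run that converges to the origin.

With $f=0$ and $\delta_k=\rho_k^{-\beta}$, where $1/2<\beta<1$, the same construction gives a run with $y_{k+1}=\bar y_k+\rho_k\delta_k$. Thus the bound (4.9) is attained.

**Example 4:** *The lower-level assumption in Theorem 4.3 cannot be dropped.* Let $f(x)=x^2$, $h_1(x)=x^1$ and $h_2(x)=x^1x^2$. The error bound holds, and the origin is not a KKT point. Take $\mathcal B=[-1,1]$, $\bar y_1=1$ and

$$x_k=(-2^{-k}/\rho_k,\,0),\qquad w_k=2^k\rho_k .$$

Then $y_{k+1}=2^{-k}$. This is a run with $\varepsilon_k=2^{-k}$ and $\delta_k=0$, and it converges to the origin.

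**Example 5:** *With active inequalities, UG is not necessary.* Let $g_1(x)=\big(x^1,\ (x^1+(x^2)^2)^3\big)$, with no lower level. The vector $\nabla\varphi(x)$ is a nonnegative combination of $(1,0)$ and $(1,2x^2)$, so SCC holds. At $(0,t)$ the constraint violation is $t^6$, while the distance to $\Omega$ is of order $t^2$. So UG fails.

## 7. Final Remarks

When the lower-level constraints are handled inexactly, the method sees shifted versions of $\Omega_2$. The results above give two ways of obtaining KKT points without CPLD for the full system. One is to control the infeasibility on the shifted sets, as in Theorems 4.2 and 5.1. The other is to make the shifts small relative to the penalty parameter, as in Theorem 4.3. In the second case, for a lower level that satisfies CPLD and for Lipschitz constraint gradients, Example 2 shows that $2/3$ is the exact exponent.

Some questions remain open.

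1. With active inequalities, SCC is strictly weaker than UG under the hypotheses of Theorem 4.2. We do not have a characterization of SCC by a growth condition in this case.
2. We do not know whether CRCQ can be replaced by lower-level CPLD in Theorem 4.2(a). The proof uses constant rank to construct the vector field $X$.
3. The necessity parts of Theorems 4.1 and 5.1 use the freedom in Steps 3 and 4. We have not proved them for the standard choices alone.
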